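# On the Number of Bags Needed for Efficient Multiple-Instance Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the independent model of multiple-instance learning, an example is a bag of $r$ independent instances, and its label tells only whether the bag meets the target. For $d$-dimensional halfspaces, $O(d\log r/\varepsilon)$ bags suffice for error $\varepsilon$. We show that for polynomial-time learners the logarithm of the bag size must be replaced by the bag size itself. If Learning with Errors is hard for polynomial time, then $d^{1-\tau}r/\varepsilon$ bags are not enough, for any $\tau>0$ and any $r\ge d$, with $r$ and $1/\varepsilon$ polynomial in $d$. This holds for arbitrary hypotheses and for targets of margin $1/\sqrt d$. We also give a polynomial-time algorithm that uses $O((dr/\varepsilon)\log(2/\gamma)\log(1/\varepsilon))$ bags for margin $\gamma$, so the lower bound is nearly sharp. For bags of size at least $d$, this answers a question of Diochnos, Sloan and Turán.

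## 1 Introduction

In multiple-instance learning, introduced by Dietterich *et al.* [11], instances come in bags, and the learner is told only which bags contain a positive instance. In the *independent* model the $r$ instances of a bag are drawn independently from one unknown distribution. The goal is to predict the label of a new bag with error at most $\varepsilon$.

Auer *et al.* [2] gave an efficient algorithm for axis-parallel rectangles in this model. Blum and Kalai [5] reduced the model to learning with classification noise. Together with the algorithm of Blum *et al.* [4], their reduction shows that halfspaces are efficiently learnable from a number of bags polynomial in $r$. Far fewer bags suffice if time is not counted. Sabato and Tishby [20] bounded the VC-dimension of bags for $d$-dimensional halfspaces by $O(d\log r)$.

Diochnos, Sloan and Turán [12] showed that the latter bound is sharp (see also [20]) and that finding a consistent halfspace is NP-complete. The bags in their reduction are not independent, so it does not limit learning in the independent model. They asked how many independent bags are needed, both with and without the requirement of efficiency. To our knowledge, it was not known whether the two answers differ.

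In this paper we show that the dependence on $r$ is logarithmic without that requirement and linear with it. Our main result is a lower bound of $d^{1-\tau}r/\varepsilon$ bags, for every $\tau>0$ and $r\ge d$. It applies to all polynomial-time learners. It assumes only the polynomial hardness of Learning with Errors (LWE), which follows from the worst-case quantum hardness of lattice problems. We also give an algorithm whose sample size is $dr/\varepsilon$ up to factors logarithmic in the margin and the accuracy. Thus none of the three exponents can be lowered.

Gaps between efficient and unrestricted sample sizes go back to Decatur *et al.* [8]. For halfspaces, Daniely *et al.* [7] obtained one for agnostic learning over sparse vectors, assuming that random formulas are hard to refute. The closest result to ours is the gap for random classification noise of Diakonikolas *et al.* [9], which is proved for statistical queries and low-degree tests. Lattice assumptions, combined with the linearization of polynomial threshold functions, were used by Klivans and Sherstov [14] for intersections of halfspaces, and in [10, 21] for noisy halfspaces. We use the same linearization. Our problem differs from theirs in that it has an efficient algorithm, so the reduction has to work almost up to the sample size of that algorithm. It must also produce error-free labels for a halfspace that it does not know.

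For $r<d$ our bounds do not meet. This and some other questions are discussed in the last section.

## 2 Preliminaries

A learning problem consists of a halfspace $H\subseteq\mathbf R^d$ and a distribution $D$ on $\mathbf R^d$. A *bag* is a sequence of $r$ independent draws from $D$. It is positive if it meets $H$. A hypothesis is any rule for labeling bags, and its *error* is the probability that it mislabels a random bag. A learner has *accuracy* $\varepsilon$ if, for all $H$ and $D$, its hypothesis has error at most $\varepsilon$ with probability at least $2/3$. A polynomial-time learner outputs its hypothesis as a circuit. Throughout, $d\ge2$ and $\varepsilon\le 1/200$.

The problem has *margin* $\gamma$ if $H=\{x:w\cdot x\ge0\}$ and $|w\cdot x|\ge\gamma\|w\|\|x\|>0$ on the support of $D$. Over instances with $b$-bit integer coordinates, every halfspace has margin $2^{-O(d(b+\log d))}$ once a constant coordinate is appended.

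Logarithms are natural, $y_+=\max(y,0)$, and $I$ denotes mutual information. Distances between distributions are in total variation. We use the inequalities $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$.

## 3 Sample size without a time bound

We first record the unrestricted sample size, up to a factor $\log(1/\varepsilon)$. For constant $\varepsilon$ it has the order of the VC-dimension. The lower bound combines the moment curve, as used in [12], with the usual entropy bound of group testing.

**Theorem 1.** *The minimal number of bags for learning $d$-dimensional halfspaces with accuracy $\varepsilon$ is*
$$O\left(\frac{d\log 2r}{\varepsilon}\right)\qquad\text{and}\qquad\Omega\left(\frac{d\log(r/\varepsilon)}{\varepsilon\log(1/\varepsilon)}\right).$$

*Proof.* A class of VC-dimension $\tilde d$ is learnable from $O(\tilde d/\varepsilon)$ examples [13], so the upper bound follows from [20].

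Let $k=\lfloor d/2\rfloor$ and $L=\lceil r/(16\varepsilon)\rceil\ge13$. Let $D$ be uniform on $k$ blocks of $L$ points of the moment curve. Any $k$ of these points can be cut off from the others by a halfspace. Choose as the target one uniformly random point from each block.

Two targets that differ in at least $k/2$ blocks disagree on a bag with probability at least $\frac r{2L}(1-2/L)^{r-1}>2\varepsilon$. Hence a fixed hypothesis has error at most $\varepsilon$ for at most $2^kL^{k/2}$ targets, which is a fraction $\beta=(4/L)^{k/2}<0.56$. By data processing, the mutual information between the target and the sample of a successful learner is at least
$$\mathrm{KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(\beta)\big)=\Omega(d\log(r/\varepsilon)).$$
The unlabeled bags are independent of the target. Each label is positive with probability at most $16\varepsilon$, so it contributes $O(\varepsilon\log(1/\varepsilon))$. □

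## 4 A polynomial-time algorithm

As in [5], the algorithm compares positive bags with negative ones. It maintains a log-concave density on weight vectors, combining exponential weights with cuts in the style of Bertsimas and Vempala [3]. Instances are divided by their current margin, a device used for Massart noise in [6] and in earlier work cited there.

We need three facts about a real random variable $\xi$ with log-concave density, mean $0$ and variance $1$ [16, Section 5]. Its density is at most $1$, we have $\Pr[\xi\le0]\ge1/e$, and $\Pr[|\xi|>t]\le e^{1-t}$. The tail bound gives an absolute constant $C_0$ such that $\mathbf E e^{a\xi}\le e^{C_0a^2}$ for $|a|\le1/2$.

**Theorem 2.** *Given $\gamma$, halfspaces with margin $\gamma$ can be learned with accuracy $\varepsilon$ from*
$$O\left(\frac{dr}{\varepsilon}\log\frac2\gamma\,\log\frac1\varepsilon\right)$$
*bags, in time polynomial in $d$, $r$, $1/\varepsilon$, $\log(1/\gamma)$ and the bit length of the instances.*

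*Proof.* The algorithm builds a list of hypotheses, the first of which labels every bag positive. We may assume that negative bags have probability at least $\varepsilon$, since otherwise this hypothesis is already good. Then $rD(H)\le\log(1/\varepsilon)$. With a sufficiently small absolute constant $c_0$, put
$$\Lambda=d\log(4/\gamma),\qquad \eta=\frac{c_0}{r\log(1/\varepsilon)},\qquad T=\lceil10\Lambda/\eta\rceil .$$

*The algorithm.* The state is a log-concave density $p$, initially uniform on the ball of radius $2$. For $u\sim p$, let $\bar u$ be the mean of $u$ and let $\|x\|_p$ be the standard deviation of $u\cdot x$. In each round, use the empirical mean and covariance of samples from $p$ to obtain a vector $\hat u$ and a norm $N$ such that, for all $x$,
$$|(\hat u-\bar u)\cdot x|\le\frac{\|x\|_p}{1000r},\qquad \|x\|_p\le N(x)\le2\|x\|_p. \tag{1}$$
Call $x$ *cleared* if $\hat u\cdot x\ge N(x)/20$. For such $x$ put $\varphi(x)=x/(\hat u\cdot x)$, so that $\|\varphi(x)\|_p\le20$. The hypothesis of the round labels a bag negative iff all its instances are cleared. It is added to the list.

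Draw bags until a bag $B$ is mislabeled by this hypothesis. Then draw bags until a negative bag $B'$ appears. There are two cases.

* *Cut.* If $B$ or $B'$ is a negative bag with an uncleared instance $x$, condition $p$ on $u\cdot x\ge0$.
* *Tilt.* Otherwise $B$ is positive and all instances of both bags are cleared. Multiply $p(u)$ by $e^{-\eta u\cdot g}$ and normalize, where
$$g=\sum_{x\in B}\varphi(x)-\Big(1-\frac1{2r}\Big)\sum_{x\in B'}\varphi(x).$$

*The potential.* Let $u^*=-w/\|w\|$, and let $S$ be the ball of radius $\gamma/2$ around $u^*$. For negative instances $x$ and $u\in S$ we have $u\cdot x\ge u^*\cdot x/2>0$. So cuts never remove a point of $S$, and $\log p$ is affine on $S$. Put $\Phi=\log(p(u^*)\operatorname{vol}S)$. By Jensen's inequality $e^\Phi\le p(S)\le1$. Initially $\Phi=-\Lambda$.

In a cut, $\bar u\cdot x\le0.101\|x\|_p$. Thus mass at least $1/e-0.101>1/4$ is removed, and $\Phi$ grows by at least $1/4$. In a tilt, $\hat u\cdot g=1/2$ and $\|g\|_p\le40r$, so $\bar u\cdot g\ge0.4$. The change in $\Phi$ is then $-\eta u^*\cdot g-\log\mathbf E_pe^{-\eta u\cdot g}$. Setting $g=0$ for a cut, we have in both cases
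$$\Delta\Phi\ge0.4\eta-\eta\,u^*\cdot g-C_0\eta^2\|g\|_p^2. \tag{2}$$

Suppose that $\Phi\ge-2\Lambda$, and put $\theta=5/\Lambda$. We bound the last two terms of (2). Given that the round is a tilt, and given the places of the positive instances in $B$, the negative instances of $B$ and $B'$ are independent and identically distributed.

Let $\rho=u^*\cdot\varphi(x)>0$ for one such instance $x$. As $\bar u\cdot\varphi(x)\le2$,
$$e^{-2\Lambda}\le p(S)\le\Pr_{u\sim p}[u\cdot\varphi(x)\ge\rho/2]\le e^{1-(\rho/2-2)/20}.$$
Hence $\rho\le124\Lambda$, and with $a=2\theta\eta$ we get $a\rho\le1/(4r)$. The bag $B$ has at most $r-1$ negative instances, and its positive instances only decrease $u^*\cdot g$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbf E[e^{a\,u^*\cdot g}\mid\text{tilt}]\le\exp\Big(a\,\mathbf E\rho\,\Big[(r-1)\Big(1+\frac1{4r}\Big)-r\Big(1-\frac3{4r}\Big)\Big]\Big)\le1. \tag{3}$$

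Next, let $\kappa\ge1$ be the number of positive instances in $B$. Pair the other instances of $B$ with instances of $B'$. This writes $g$ as a sum of $r-\kappa$ independent centered terms of norm at most $40$, plus a remainder of norm $O(\kappa)$. So the conditional expectation of $\|g\|_p^2$ is $O(r+\kappa^2)=O(r\kappa)$.

Let $\nu$ be the probability that a negative instance is cleared. A tilt has probability at most $\nu$, and $\mathbf E[\kappa\mid\text{tilt}]\le1+rD(H)/\nu$. Therefore $\mathbf E\|g\|_p^2=O(r\log(1/\varepsilon))$. Since $2\theta C_0\eta^2\|g\|_p^2\le1$ always, for small $c_0$ this gives
$$\mathbf E\exp(2\theta C_0\eta^2\|g\|_p^2)\le e^{0.4\theta\eta}. \tag{4}$$

By (2), (3), (4) and the Cauchy–Schwarz inequality, $\mathbf Ee^{-\theta\Delta\Phi}\le e^{-\theta\eta/5}$.

*Conclusion.* Consider the first time $t$ at which the hypothesis has error at most $\varepsilon$, or $\Phi_t<-2\Lambda$, or $t=T$. Up to that time $\exp(-\theta\Phi_t+\theta\eta t/5)$ is a supermartingale. It starts at $e^5$, and in the last two cases it ends at $e^{10}$ or more. So, except with probability $e^{-5}$, a good hypothesis is reached first.

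Each earlier round uses at most $2/\varepsilon$ bags in expectation. We allow $T$ rounds and $20T/\varepsilon$ bags, which adds at most $1/10$ to the failure probability. With $O(\varepsilon^{-1}\log T)$ further bags we select from the list a hypothesis of error at most $2\varepsilon$, with probability $0.99$. Halving $\varepsilon$ gives the stated bound.

It remains to consider the running time. The density $p$ is the exponential of an affine function, restricted to the intersection of a ball with at most $T$ halfspaces, and this body contains $S$. While $\Phi\ge-2\Lambda$, the density is at least $e^{-2\Lambda}/\operatorname{vol}S$ on half of $S$. Hence $\|x\|_p\ge e^{-O(\Lambda)}\|x\|$, and the gradient of $\log p$ has norm at most $Te^{O(\Lambda)}$. Such a density can be sampled in time polynomial in $d$, $\Lambda$ and $T$ [15]. So (1) can be ensured in all these rounds with probability $0.99$. A run that exceeds the resulting time bound is cut short. □

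In particular, for arbitrary halfspaces over $b$-bit instances, $O(d^2(b+\log d)\,r\,\varepsilon^{-1}\log(1/\varepsilon))$ bags suffice.

## 5 Lower bound for polynomial-time learners

An LWE sample with modulus $q_0$ and secret $s\in\mathbf Z_{q_0}^\ell$ is a pair $(a,\,a\cdot s+e\bmod q_0)$. Here $a$ is uniform, and we take $e$ to be a discrete Gaussian of width $\ell$. The *LWE assumption* says that, for a uniform secret and any efficiently computable, polynomially bounded modulus $q_0>\ell$, no randomized polynomial-time algorithm distinguishes such samples from uniform ones with non-negligible advantage. It holds unless the length of the shortest vector in every lattice can be approximated within a polynomial factor in quantum polynomial time [18, 19].

**Theorem 3.** *Suppose that the LWE assumption holds. Let $0<\tau\le1$, and let $r=r(d)\ge\sqrt d$ and $\varepsilon=\varepsilon(d)$ be efficiently computable, with $r$ and $1/\varepsilon$ polynomially bounded. Then no polynomial-time algorithm learns $d$-dimensional halfspaces with accuracy $\varepsilon$, for all large $d$, from*
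$$m\le\frac{r\min(d,r)}{d^{\tau}\,\varepsilon}$$
*bags of size $r$. This remains true if the margin is promised to be $1/\sqrt d$.*

The plan of the proof is as follows. From LWE samples we can produce instances that are certainly negative. We can also produce *trials*, which look the same but are positive with a small probability. To put a positive instance into a bag, we make trials under a sequence of independent keys and stop at the first success. Recognizing a success requires the key, but the outcome affects only later keys. So a hybrid argument can remove the keys from last to first.

Failed trials leave a slight bias among the negative instances of positive bags. For any single key this bias is invisible, but over all keys together it is not. We therefore keep half of the keys known to the reduction and use them to cancel the bias of the others.

### 5.1 Negative instances and trials

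Let $\ell$ be large, and put
$$n=\ell^4,\qquad q=20n^2+1,\qquad q'=q+6n,\qquad \alpha=\frac1{4n},\qquad C=n^3 .$$
Micciancio [17] showed that, for odd $q_0$ and polynomial $n\ge3\ell\log_2q_0$, the pseudorandomness of LWE in dimension $\ell$ implies its pseudorandomness in dimension $n$ with a secret uniform in $\{\pm1\}^n$, when the error width is multiplied by $O(\sqrt n)$. We apply this with $q_0=qq'$. The new width is $O(n^{3/4})$. With negligible change, we may thus assume that $|e|\le n$ always and that the error probabilities are explicit rationals.

Let $X$ be the set of points of $\mathbf Z^{n+1}$ with all coordinates in $(-q/2,q/2)$. For a *key* $s\in\{\pm1\}^n$ and $x=(a,b)\in X$, let $z_s(x)=b-a\cdot s$, computed over the integers. Call $x$ *positive* if $|z_s(x)|\le n$.

**Lemma 4.** *There are distributions $P_s$ and $Q_s$ on $X$ with the following properties.*

*(i) $Q_s$ is supported on negative points, and $P_s=\alpha P_s^++(1-\alpha)P_s^-$. Here $P_s^+$ is supported on positive points, and $P_s^-=(1+\psi_s)Q_s$ with $0\le1+\psi_s\le C$.*

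*(ii) Given $s$, these distributions can be sampled and $\psi_s$ can be evaluated in polynomial time.*

*(iii) Under the LWE assumption, for a uniform secret key $s$, sample access to $P_s$ and $Q_s$ is computationally indistinguishable from sample access to two copies of the uniform distribution on $X$.*

*Proof.* Residues are represented by integers of least absolute value. Let $P_0$ be the law of an LWE sample reduced modulo $q$, so that $P_0(x)\le q^{-n}$. The sample is positive whenever $|a\cdot s|\le q/4$. The integer $a\cdot s$ has a symmetric unimodal law on at most $nq$ values, so positive points have mass $\alpha_0\ge1/(3n)$. By symmetry, $\alpha_0$ does not depend on $s$.

To sample $Q_s$, reduce an LWE sample modulo $q'$, add to its last coordinate a uniform residue outside $[-2n,2n]$, and repeat until the result lies in $X$. An attempt succeeds with probability at least $1-6n(n+1)/q\ge0.4$. Since $|e|\le n$, the result is never positive.

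Let $x$ be a negative point in the support of $P_0$. Then $z_s(x)=jq+e$ with $1\le|j|\le n$, and so $z_s(x)\equiv e-6nj\pmod{q'}$. This residue has absolute value more than $3n$, so it can be reached with every value of the error. Hence one attempt produces $x$ with probability at least $(q')^{-n-1}$, and
$$P_0(x)/Q_s(x)\le q\,(q'/q)^{n+1}\le2q .$$
Put $P_s=(\alpha/\alpha_0)P_0+(1-\alpha/\alpha_0)Q_s$. Then $P_s^-\le4qQ_s\le CQ_s$, which proves (i).

The constant $\alpha_0$ and the normalizing constant of $Q_s$ can be computed by convolution, which gives (ii). The samplers for $P_s$ and $Q_s$ use only LWE samples, and they turn uniform samples into uniform points of $X$. This gives (iii). □

### 5.2 Canceling the bias of failed trials

The next lemma is purely probabilistic. Consider a finite set of positions, divided into $J$ *columns*. Position $i$ carries a distribution $Q_i$ and a function $\psi_i$ of $Q_i$-mean zero, with $-1\le\psi_i\le C$. Densities and norms are taken with respect to products of the $Q_i$.

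There are $M$ disjoint sets of positions, called *groups*, and numbers $0<f\le1/2$, $0<c_g\le f$ and $v\le1$. We assume that
$$\text{group $g$ has at most }\frac{vf^2}{c_g^2C^2J}\text{ positions in each column, and }\ Mv\le\frac J{n^2}. \tag{5}$$
Let $G$ be a random set of columns whose law is within $\delta$ of the uniform law on all subsets. Suppose that group $g$ always has at most $(1-f)/c_g$ positions in the columns of $G$.

Given $G$, each group independently takes one of three exclusive actions. It is *marked*, with probability $f$. Or it *selects* one of its positions in $G$, each with probability $c_g$. Or it does nothing. The columns are then filled independently.

* In a column of $G$ the entries are independent, with law $(1+\psi_i)Q_i$ at selected positions and $Q_i$ elsewhere.
* A column $j\notin G$ has density proportional to $(2-L_j)_+$, where
$$L_j=\prod_{g\text{ marked}}\ \prod_{i\in g,\ i\text{ in column }j}\Big(1+\frac{c_g}f\psi_i(x_i)\Big). \tag{6}$$

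Note that the columns outside $G$ depend on the marked groups only. To fill them, one need not know which other groups are present.

**Lemma 5.** *The joint law of all entries is within $\delta+J2^{2-n}+3\sqrt{vJ}$ of $\prod_iQ_i$.*

*Proof.* Consider an *ideal* experiment with the same $G$, the same marks and the same columns outside $G$, in which each column $j\in G$ has density $L_j$.

Fix the marks, which are independent of $G$, and put $\zeta_j=\mathbf E(L_j-2)_+$. By $1+y\le e^y$, Hoeffding's lemma and (5),
$$\zeta_j\le2^{1-n}\,\mathbf EL_j^n\le2^{1-n}\exp\big(n^2Mv/(2J)\big)\le2^{2-n}.$$
As $\mathbf EL_j=1$, we have $\mathbf E(2-L_j)_+=1+\zeta_j$. If $G$ is exactly uniform, then the columns are independent, with densities
$$\frac12L_j+\frac12\cdot\frac{(2-L_j)_+}{1+\zeta_j}.$$
This is within $\zeta_j$ of the constant $1$ in the $L^1$ norm. So the ideal experiment is within $\delta+J2^{2-n}$ of $\prod_i Q_i$.

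Now fix $G$. We compare the ideal and the actual experiment. Let $F=(F_g)$ be the indicators of the marks, $V$ the entries outside $G$, and $X_g$ the entries of group $g$ inside $G$. The remaining entries are independent of these and have the same law in both experiments. In both, $V$ and the $X_g$ are independent given $F$, and the conditional density $\mu_{F_g}$ of $X_g$ depends only on $F_g$. With $i$ ranging over the positions of $g$ in $G$,
$$\text{ideal:}\quad\mu_1=\prod_i\Big(1+\frac{c_g}f\psi_i\Big),\quad\mu_0=1;\qquad\qquad\text{actual:}\quad\mu_1=1,\quad\mu_0=1+\frac{c_g}{1-f}\sum_i\psi_i .$$

Let $\bar\mu=f\mu_1+(1-f)\mu_0$. Products of the $\psi_i$ over distinct sets of positions are orthogonal, and $\sum_i(c_g/f)^2\|\psi_i\|_2^2\le v$ by (5). In the ideal case $\|\mu_1-\mu_0\|_2^2\le e^v-1\le2v$ and $\bar\mu\ge1/2$. In the actual case $\|\mu_1-\mu_0\|_2^2\le4f^2v$ and $\bar\mu\ge f$. In both cases, bounding KL by $\chi^2$, we get for $0\le t\le1$
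$$\mathrm{KL}\big(t\mu_1+(1-t)\mu_0\,\|\,\bar\mu\big)\le4v(t-f)^2\le2v\,\mathrm{KL}\big(\mathrm{Ber}(t)\,\|\,\mathrm{Ber}(f)\big).$$
Thus $I(U;X_g)\le2v\,I(U;F_g)$ whenever $U$ and $X_g$ are independent given $F_g$.

We apply the standard tensorization argument for such inequalities (see [1]). As the $F_g$ are independent,
$$\begin{aligned}I\big(V;(X_g)_g\big)&\le\sum_gI(V,X_{<g};X_g)\le2v\sum_gI(V,X_{<g};F_g)\\&\le2v\sum_gI(V,F_{<g};F_g)=2v\,I(V;F)\le2vJ .\end{aligned}$$
The last step holds because $V$ has density at most $2^J$ given $F$. So in each experiment the law of $(V,(X_g)_g)$ is within $\sqrt{vJ}$ of the product of the law of $V$ and the laws $\bar\mu$.

The law of $V$ is the same in the two experiments. The two versions of $\bar\mu$ have the same constant and linear terms in the $\psi_i$. Their difference therefore has squared norm at most $e^v-1-v\le v^2$, and their $\chi^2$-divergence is at most $2v^2$. Hence the two product laws are within $v\sqrt M\le\sqrt{vJ}$ of each other. The lemma follows by the triangle inequality. □

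### 5.3 The learning problem and its simulation

Let $d=n^{\lceil60/\tau\rceil}$, and let $r,\varepsilon,m$ be as in Theorem 3. Put
$$K=n^3,\qquad J=\lfloor\min(d,r)/n^{20}\rfloor\ge n^{10},\qquad \beta=1-\alpha/2,\qquad f=\alpha/4 .$$
There are $K$ *stages*, each with $J$ columns. Every column has an independent uniform key. We write $P$, $Q$, $P^\pm$ for the distributions belonging to the key of the column at hand.

An instance is a column together with a point $x\in X$. To embed it in $\mathbf R^d$, give every column its own block of $1+(n+1)^2$ coordinates. Write $1$ and all products $x_ix_l$ in the block of the instance, and $0$ elsewhere. In the block of a column with key $s$, the weight vector $w$ lists the coefficients of $2n^2+1-2z_s(x)^2$.

This polynomial takes odd integer values, and it is positive exactly at the positive points. Also $\|w\|=O(n^2\sqrt{KJ})$, and instances have norm $O(n^5)$. So the margin is at least $1/\sqrt d$.

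Under $D^-$ the column is uniform and the point is drawn from $Q$. Under $D^+$ the stage $k$ has probability proportional to $\beta^k$, the column is uniform within the stage, and the point is drawn from $P^+$. The instance distribution is
$$D=\Big(1-\frac{100\varepsilon}r\Big)D^-+\frac{100\varepsilon}r\,D^+ .$$

A bag can be generated as follows. Draw its number $t$ of positive instances. If $t\ge1$, split the $r$ positions at random into $t$ *groups* whose sizes differ by at most one, and make one uniform position $Y_g$ of each group $g$ positive. Then draw the columns, and finally the points.

The *layout* of a sample of $m$ bags consists of the groups and the columns of all positions. It determines the bag labels and is independent of the keys. Given the layout, the $Y_g$ are independent, and
$$\Pr[Y_g=i]=\beta^{k(i)}/Z_g, \tag{7}$$
where $k(i)$ is the stage of position $i$ and $Z_g$ normalizes. Given also $Y=(Y_g)$ and the keys, the points are independent, with law $P^+$ at the positions $Y_g$ and $Q$ elsewhere.

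Call a layout *regular* if it has at most $n\varepsilon m$ groups, every group has size $|g|\ge r/(2n)$, and every group has $(1\pm\alpha/100)|g|/(KJ)$ positions in every column. The layout is regular with probability $1-o(1)$. Indeed, the expected number of groups is $100\varepsilon m$, each bag has $\Pr[t\ge n]\le1/n!$, and Chernoff's bound applies because $|g|/(KJ)\ge n^{16}/2$.

The simulation draws the keys and a layout, and gives up if the layout is not regular. For each stage $k$ it independently draws a set $G_k$ of *hidden* columns, uniformly among the sets of size $(1\pm\alpha/100)J/2$. The other columns are *open*.

For a group $g$, let $N_k$ be its number of hidden positions at stage $k$. Suppressing $g$ in the notation, define $\omega_0=0$ and
$$\omega_k=\frac{N_k\beta^k}{Z_g},\qquad \sigma_k=\frac{\omega_k-(1-\alpha)\omega_{k-1}}\alpha,\qquad c_k=\frac{1-\alpha}{\beta N_{k+1}},$$
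the last for $k<K$. By regularity,
$$\frac{(1-\alpha)\omega_k}{\omega_{k+1}}=c_kN_k\le\Big(1-\frac\alpha2\Big)\Big(\frac{1+\alpha/100}{1-\alpha/100}\Big)^2\le1-f. \tag{8}$$
In particular, $\sigma_k>0$. The simulation takes the labels from the layout and produces the points in three steps.

1. Each group independently chooses either one of its open positions or a *starting stage*, with probability proportional to weight. Position $i$ has weight $\beta^{k(i)}/Z_g$, and stage $k$ has weight $\sigma_k$. A group starting at stage $k+1\ge2$ is marked for stage $k$ with probability $f/(1-c_kN_k)$.
2. The chosen open positions are filled from $P^+$. The rest of each open column $j$ of stage $k$ is filled with density proportional to $(2-L_j)_+$. Here (6) is formed from the groups marked for stage $k$, their numbers $c_k$, and the function $\psi_s$ of the column.
3. For $k=1,\dots,K$, each group that starts at or before stage $k$ and has no positive point yet makes a trial: a uniform one of its $N_k$ hidden positions is filled from $P$. All other hidden positions of the stage are filled from $Q$.

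Step 2 can be done by rejection sampling, with acceptance probability $(2-L_j)_+/2$. So the simulation runs in polynomial time, up to negligible error.

**Lemma 6.** *The joint law of the keys and the simulated sample is within $o(1)$ of the joint law of the keys and $m$ correctly labeled bags from $D$.*

*Proof.* Fix the keys and a regular layout, and for the moment also the sets $G_k$. A trial succeeds with probability $\alpha$. Its point has law $P^+$ if it succeeds and $P^-$ if it fails. By telescoping,
$$\sum_{l\le k}\sigma_l(1-\alpha)^{k-l}=\omega_k/\alpha .$$
So for $k\le y$, the event that a group starts by stage $k$ and succeeds at stage $y$ has weight
$$\omega_k(1-\alpha)^{y-k}. \tag{9}$$
Taking $k=y$, we see that every position $i$, open or hidden, becomes the positive position of its group with weight $\beta^{k(i)}/Z_g$. These weights add up to $1$.

The remaining event, that all trials fail, has weight $(1-\alpha)\omega_K/\alpha\le2\beta^{K-1}/\alpha$, which is negligible. We condition every group on avoiding it. The weights then become probabilities, and $Y$ has the law (7) whatever the sets $G_k$ are. In particular, $Y$ is independent of these sets.

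Now fix $Y$ instead of the sets $G_k$. The points at the positions $Y_g$ have law $P^+$, independently of everything else. Reveal the rest of the experiment in the order of stages $K,K-1,\dots,1$.

When stage $k$ is reached, we know which groups make a trial at stage $k+1$, and $G_k$ is independent of all that has been revealed. Only these groups can fail a trial at stage $k$ or be marked for it. By (8) and (9), each of them independently fails a trial at stage $k$ with probability $c_kN_k$, that is, with probability $c_k$ at each hidden position. Otherwise it starts at stage $k+1$. So it is marked with probability exactly $f$.

Thus the negative positions of stage $k$ are filled as in Lemma 5, where the groups are the stage-$k$ parts of the groups just described. Here $\delta$ is negligible, since $J\ge n^{10}$. To check the other conditions, take $v=n^{13}/r$. We have $c_k\le3K/|g|\le f$, and a column holds at most $2|g|/(KJ)$ positions of $g$. The two parts of (5) follow from
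$$\frac{2|g|}K\cdot\frac{c_k^2C^2}{f^2}\le\frac{18KC^2}{|g|f^2}=O\Big(\frac{n^{12}}r\Big),\qquad Mv\le\frac{n^{14}\min(d,r)}{d^\tau}\le\frac J{n^2}.$$

Since $vJ\le n^{-7}$, the conditional law of the negative points of stage $k$ is within $O(n^{-7/2})$ of the product of the distributions $Q$. Summing over the $K$ stages gives $O(n^{-1/2})$. □

### 5.4 The reduction

*Proof of Theorem 3.* Suppose that such a learner exists. Run it, within its time bound, on the simulated sample, and let $h$ be its hypothesis. The error of $h$ is a function of $h$ and the keys. By Lemma 6, it is at most $\varepsilon$ with probability at least $2/3-o(1)$.

Form a test bag from $r-1$ draws from $D^-$ and one *special* instance, inserted at a uniform position. The special instance has stage $k$ with probability proportional to $\beta^k$, and a uniform column in $G_k$. Its point is drawn from $P$ in experiment $\mathcal E_P$ and from $Q$ in experiment $\mathcal E_Q$. An experiment accepts if the simulation has not given up and $h$ labels the test bag positive. We estimate the difference of the two acceptance probabilities in two ways.

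*The difference is at least $\alpha/4$.* Fix the keys, the sets $G_k$ and $h$. Let $a_0$ be the probability that $h$ labels a random negative bag positive. Let $a_1$ be the acceptance probability when the special point is drawn from $P^+$.

If the special point is drawn from $Q$ or from $P^-$, then the special instance has density at most $3KC$ with respect to $D^-$. The density of the test bag with respect to a random negative bag is the average of $r$ independent copies of that density. So the $\chi^2$-divergence is at most $3KC/r\le3n^{-24}$. Hence the difference is $\alpha(a_1-a_0)+O(n^{-12})$.

Suppose that $h$ has error at most $\varepsilon$. Negative bags have probability at least $1/2$, so $a_0\le2\varepsilon\le0.01$. Bags with exactly one positive instance have probability at least $100\varepsilon(1-100\varepsilon)\ge50\varepsilon$. A positive special instance has density at most $3$ with respect to $D^+$, so $1-a_1\le3/50$. Thus $a_1-a_0\ge0.93$. For any other $h$ we have $a_1-a_0\ge-1$. On average, the difference is at least
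$$\alpha\Big(\frac23\cdot0.93-\frac13-o(1)\Big)\ge\frac\alpha4 .$$

*The difference is negligible.* In either experiment, the key of a hidden column has two uses. It is used to answer requests for samples from $P$ and $Q$, including those for the test bag. It is also used to decide whether a trial has succeeded. That decision affects only whether $P$ or $Q$ is requested in hidden columns of later stages. Steps 1 and 2 do not use this key.

Go through the $KJ$ columns in order of decreasing stage. If the current column is hidden, change the experiment so that all its requests are answered by uniform points of $X$. At that moment all hidden columns of later stages already answer both kinds of request in the same way. So the outcomes of the trials at the current and later stages need not be determined.

Consequently, the experiments before and after the change can be run in polynomial time with only sample access to the two distributions of the current column, all other keys being drawn by the reduction. By Lemma 4(iii), applied to a uniformly chosen step, the $KJ$ steps together change the acceptance probability negligibly.

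After the last step, $\mathcal E_P$ and $\mathcal E_Q$ are identical, because the special instance lies in a hidden column. So their difference is negligible, which contradicts the lower bound $\alpha/4=1/(16n)$. □

## 6 Further remarks and open problems

Let $r\ge d$, let $r$ and $1/\varepsilon$ be polynomial in $d$, and let the margin be between $2^{-d^{o(1)}}$ and $d^{-1/2}$. Under the LWE assumption, Theorems 2 and 3 determine the sample size of efficient learning as $dr/\varepsilon$, up to a factor smaller than any power of $d$. By Theorem 1, unrestricted learners need only $O(d\log r/\varepsilon)$ bags. As a consistent halfspace would generalize, it also follows that the hypothesis finding problem of [12] remains hard on average for independent bags, at sample sizes far above the VC-dimension.

For $r<d$ we have not determined the efficient sample size. Our lower bounds give about $\max(d,r^2)/\varepsilon$, while the algorithm uses about $dr/\varepsilon$. The restriction comes from the term $\sqrt{vJ}$ in Lemma 5, which forces the number of keys to be smaller than $r$. We expect $dr/\varepsilon$ to be the right order in this range as well.

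For exponentially small margins, the factor $\log(2/\gamma)$ in Theorem 2 costs a further factor of about $d$ times the bit length. Can it be removed? Also, the instance distribution in Theorem 3 depends on the target. It would be interesting to derive a lower bound linear in $r$ from lattice assumptions for a fixed distribution, such as the Gaussian.
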